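# MSLC: Multi-Scale List Correction and the Worst-Case Price of Bounded Noise in Multi-Label Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Label dependence can make a multi-label problem learnable from very few clean examples. We ask how much of this benefit survives when almost every training label set is wrong. Each instance has at most $m$ out of $q$ labels, and the dependence is described by an arbitrary hypothesis class of Natarajan dimension $d$ that contains the target. The noise preserves the number of labels, and each true label is more likely to appear than each false one by a fixed margin $\gamma$. Otherwise, it may be unknown, instance-dependent, and arbitrarily correlated within an example.

We prove that $O_\gamma\big(d(\log^2(em/\varepsilon)+\log\log q)/\varepsilon\big)$ singly annotated examples suffice for expected exact-match error $\varepsilon$. The standard testing bound has $m\log q$ where ours has $\log^2m+\log\log q$. For $\gamma<1$, large $m$, $q\ge2m$, and small $\varepsilon\ge1/m$, we prove a matching lower bound, on classes that need only $d/\varepsilon$ clean examples. In this range, the worst-case ratio of noisy to clean sample complexity is therefore $\Theta_\gamma(\log^2m+\log\log q)$. The results are statistical, and the algorithm is not computationally efficient.

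## 1 Introduction

In multi-label classification, a learner predicts a set of labels for each instance. The labels constrain one another, so learning them jointly can take far fewer examples than learning them separately.

Noisy labels threaten this advantage. If each of $m$ labels is corrupted independently at a constant rate, a fully correct annotation is exponentially rare. A relation among many labels may then be violated in every training example.

The CCMLN paper (Anonymous) proposes that dependence remains useful nevertheless. It considers noise that preserves the number of labels, and it runs a cycle in which dependence learning and label correction improve each other. Its guarantee is stated in terms of two unbounded quantities: the uniform error of the learned scores, and the probability that the correct set is neither the annotated nor the predicted one. This leaves *three questions*. First, why does a wrong label set carry much information about the right one? Second, how can a learner use this information without clean data or a noise model? Third, how many more examples does it need than a learner with clean labels?

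The first answer is an information inequality. Under a margin condition, one noisy set reveals at least about a $1/\log m$ fraction of what is still unknown about the clean set, whatever the dependence. The second answer is *multi-scale list correction* (MSLC). It keeps a list of candidate label sets for each instance. Shorter lists leave fewer hypotheses, and fewer hypotheses give shorter lists. Each turn of this cycle takes the square root of the bound on the list size.

The third answer is the main result. For a fixed margin $\gamma<1$, large $m$, $q\ge 2m$, and small target error $\varepsilon\ge1/m$, the worst-case price of noise is
$$\Theta_\gamma(\log^2m+\log\log q).$$
Both terms are unexpected. Annotating each instance $O_\gamma(\log m)$ times would recover its clean set with constant probability, for any $q$. With one annotation per instance, a second factor of $\log m$ is unavoidable, and so is a dependence on $q$.

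## 2 Preliminaries

**Problem statement.** Let $q\ge3$ and $1\le m\le q$. Let $\mathcal Y$ be the family of subsets of $[q]$ of size at most $m$. Logarithms are natural unless a base is shown. We take the instance space $\mathcal X$ to be countable, only to avoid measurability questions.

The learner knows a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ containing the target $h^*$. It receives $n$ i.i.d. pairs $(x_i,\bar Y_i)$ with $\bar Y_i\in\mathcal Y$. Its exact-match error is
$$\operatorname{err}(\hat h)=\mathbb P[\hat h(x)\ne h^*(x)].$$

**Definition 1 (Admissible noise).** *Let $\gamma\in(0,1]$. A random set $\bar Y$ is $\gamma$-admissible for $y$ if $|\bar Y|=|y|$ almost surely and*
$$\mathbb P[j\in\bar Y]-\mathbb P[j'\in\bar Y]\ge\gamma\qquad\text{for all }j\in y,\ j'\notin y.$$

We write $\eta$ for the probability of the set of instances $x$ at which the conditional law of $\bar Y$ is not $\gamma$-admissible for $h^*(x)$. The noise is arbitrary at these instances. The basic case is $\eta=0$.

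**Remark 1.** This is a label-wise form of bounded noise (Massart & Nédélec, 2006). Size-preserving noise satisfies it if each true label is lost with probability at most $\rho$, each false label appears with probability at most $\rho'$, and $\rho+\rho'\le1-\gamma$. The clean set itself may have probability zero.

**Preparation technology.** Instances $x_1,\dots,x_k$ are *shattered* if there are sets $y_i\ne y_i'$ such that each of the $2^k$ ways of choosing between them is realized by some $h\in\mathcal H$. The *Natarajan dimension* is the largest such $k$ (Natarajan, 1989).

This dimension treats a label set as a single outcome, so it reflects the savings from label dependence. For example, consider classifiers that maximize a sum of instance-label and label-pair scores, with a fixed tie-breaking order. If the total score is linear in $D$ parameters, the dimension is at most $D$, regardless of $m$ and $q$ (Shalev-Shwartz & Ben-David, 2014, Chapter 29).

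## 3 Proposed Method

### 3.1 Multi-Scale Judgment in Multi-Label Classification

We describe the method when all sets have exactly $m<q$ labels. Appendix A reduces the general case to this one. For a bound $d$ on the Natarajan dimension and $n\ge d\ge1$, put
$$L=\lceil8\gamma^{-2}\log(6m/\gamma)\rceil,\qquad\lambda=\log(en/d),\qquad\sigma_*=16L\lambda.$$

**Evidence score.** Let $p$ be a distribution on label sets. A *score for $p$* is a positive function $S(y,z)$, defined for $p(y)>0$, such that
$$\sum_yp(y)S(y,z)\le1\qquad\text{for every label set }z.\tag{1}$$
We use two scores, both of which reward the clean set when $p$ considers it unlikely. The score $S^{\rm fine}_{p,\sigma}$ solves a finite-dimensional minimax problem (Lemma 2). The other score is explicit. Writing $y=\{y_1<\dots<y_m\}$, it is
$$S^{\rm coarse}_p(y,z)=4^{-m}\prod_{t:\,y_t\in z}\frac1{p(y_t\mid y_1,\dots,y_{t-1})}.\tag{2}$$

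**List correction.** Let $w$ be a distribution on labelings $f=(f_i)$, and let $U\subseteq I\subseteq[n]$. The routine $\operatorname{Sweep}(w,I,U,\sigma)$ visits each $i\in I$ in increasing order and does the following.

1. Let $p$ be the law of $f_i$ under the current $w$.
2. Output the list $\Lambda_i=\{y:p(y)\ge e^{-\sigma}\}$, which has at most $e^\sigma$ members.
3. If $i\in U$, multiply each $w(f)$ by $S(f_i,\bar Y_i)$ and renormalize.

An annotation that has influenced the lists is no longer fresh evidence. Ideally, we would read an annotation only when its list misses the clean set, and then discard that example. All other examples would stay fresh for later sweeps. The misses are not observable, so we average over guesses of where they occur.

Let $\sigma_a=2^{-a}m\log q$, and let $\ell\ge0$ be the number of integers $a\ge1$ with $\sigma_a\ge\sigma_*$. A *guess* is a vector $u\in\{0,1,\dots,\ell,\infty\}^n$. The entry $u_i$ is the sweep at which example $i$ is discarded. The prior on guesses has independent entries, with relative weight $d/n$ on each finite value and $1$ on $\infty$.

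---

**Algorithm 1** Multi-Scale List Correction.

**Input:** $\mathcal H$, $d$, $\gamma$, and $(x_i,\bar Y_i)_{i\le n}$. Give each index an independent uniform color $\chi_i\in\{1,2,3,4\}$.

**Stage 1.** For each guess $u$, define a run as follows. Put $I_a=\{i:u_i>a\}$, let $\Lambda_i^0$ contain all label sets, and write
$$F_a=\{(h(x_i))_{i\in I_a}:h\in\mathcal H,\ h(x_i)\in\Lambda_i^a\text{ for all }i\in I_a\}.$$
For $a=1,\dots,\ell$, obtain the lists $\Lambda^a_i$ from
$$\operatorname{Sweep}\big(\operatorname{Unif}(F_{a-1}),\ I_{a-1},\ \{i:u_i=a,\ \chi_i=1\},\ \sigma_a\big).$$
Use the coarse score if $\sigma_a\ge3m/\gamma$, and the fine score otherwise. The run returns a uniform member of $F_\ell$, extended by a fixed label set outside $I_\ell$. If some $F_a$ is empty, it returns a fixed labeling. Let $\nu$ be the law of the returned labeling when $u$ is drawn from the prior and the data and colors are held fixed.

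**Stage 2.** Obtain lists $\Lambda_i$ from $\operatorname{Sweep}(\nu,\{i:\chi_i\ne1\},\{i:\chi_i=2\},\sigma_*)$, using the fine score. Put $\Lambda_i=\emptyset$ if $\chi_i=1$.

**Stage 3.** Let $\mathcal C$ be the set of labelings that Lemma 4 constructs from these lists. Define
$$T(f,g)=\sum_{i:\,\chi_i=3,\ f_i\ne g_i}\frac{|\bar Y_i\cap f_i|-|\bar Y_i\cap g_i|}{|f_i\setminus g_i|}.$$
Choose $\hat f\in\mathcal C$ to minimize $\max_{g\in\mathcal C}T(g,\hat f)$.

**Output:** $\hat f_i$ for each $i$ of color 4.

---

Annotations of color 4 are never read. To *correct* a whole dataset, run the algorithm with each of the four cyclic shifts of the colors. To *predict* at a new instance, insert it at a uniformly random position among the training instances and give it color 4.

### 3.2 Theoretical Insights

**Theorem 1 (Upper bound).** *There is an absolute constant $C$ with the following property. Let $\mathcal H$ have Natarajan dimension at most $d$, let $n\ge d\ge1$ and $\gamma\in(0,1]$, and put*
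$$R=\frac{\log(2/\gamma)}{\gamma^4}\;d\left(\log^2\frac{emn}{d}+\log\log q\right).$$

*(1) Fix $x_1,\dots,x_n$ and $h^*\in\mathcal H$. Suppose that the $\bar Y_i$ are independent, and that $\bar Y_i$ is $\gamma$-admissible for $h^*(x_i)$ for all but $b$ indices. Then the expected number of corrected sets that differ from the clean sets is at most $C(b/\gamma+R)$.*

*(2) With $n$ i.i.d. examples, the predictor satisfies $\mathbb E\operatorname{err}(\hat h)\le C(\eta/\gamma+R/n)$.*

The proof is in Appendix B.2. The algorithm does not know $b$, $\eta$, or the noise law. For fixed $d$ and $\gamma$, and $b=0$, part (1) says that all but polylogarithmically many examples are repaired exactly in expectation, even if every annotation is wrong.

**Theorem 2 (Lower bound).** *For each $\gamma\in(0,1)$ there are $c\in(0,1/4)$ and $m_0$ with the following property. For all $m\ge m_0$, $q\ge2m$, and $d\ge1$, some class of Natarajan dimension $d$ satisfies both statements below.*

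*(1) From $n$ clean examples, it is learnable with expected error at most $d/(n+1)$ under every instance distribution.*

*(2) For every $n\ge1$, there are an instance distribution and an instance-independent $\gamma$-admissible noise law, both known to the learner, under which every learner has, for some target,*
$$\mathbb E\operatorname{err}(\hat h)\ge c\min\left\{1,\ \frac{d(\log^2m+\log\log q)}{n}\right\}.$$

The proof is in Appendix B.3. The $\log^2m$ term arises under independent flips with a fixed transition matrix. The $\log\log q$ term arises under noise that changes at most one label per example.

Let $n_{\rm clean}(\mathcal H,\varepsilon)$ be the least sample size at which some learner has expected error at most $\varepsilon$ from clean labels, for all targets and instance distributions. Define $n_\gamma(\mathcal H,\varepsilon)$ in the same way, with the guarantee also required for all $\gamma$-admissible noise laws.

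**Corollary 1 (The price of noise).** *For $\varepsilon\in(0,1)$, every class of Natarajan dimension $d\ge1$ satisfies*
$$n_\gamma(\mathcal H,\varepsilon)=O_\gamma\!\left(\frac{d(\log^2(em/\varepsilon)+\log\log q)}{\varepsilon}\right).$$
*If $\gamma<1$, $m\ge m_0$, $q\ge2m$, $d\ge2$, and $1/m\le\varepsilon<c$, then*
$$\sup_{\mathcal H}\frac{n_\gamma(\mathcal H,\varepsilon)}{n_{\rm clean}(\mathcal H,\varepsilon)}=\Theta_\gamma(\log^2m+\log\log q),$$
*where the supremum is over classes of Natarajan dimension $d$.*

The proof is in Appendix B.4.

## 4 Comparisons

Our comparisons are theoretical, and we report no experiments.

### 4.1 Comparison with the State of the Art

**Compared with multi-class learning.** One can regard each label set as a class. The optimal clean sample complexity is then governed by the DS dimension, with no dependence on the number of classes (Brukhim et al., 2022; Pabbaraju, 2026). Agnostic and bounded-noise rates have also been studied (Cohen et al., 2025; X. Li et al., 2026). These results aim at the most probable *observed* set, which need not be the clean set here. Theorem 2 also shows that their independence of the number of classes cannot carry over.

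**Compared with pairwise testing.** General noise kernels can be handled by testing hypotheses against one another, as Wu et al. (2023) do in the online setting. In our setting, this amounts to running Stage 3 on all labelings realized by $\mathcal H$. By Natarajan's lemma, the error is $O_\gamma(d(m\log q+\lambda)/n)$. To our knowledge, this is the best general bound supplied by earlier methods. Theorem 1 improves its dependence on both $m$ and $\log q$ from linear to polylogarithmic.

**Compared with label-wise learning.** Call a learner *label-wise* if it decides whether $j\in\hat h(x)$ using only $x$ and the pairs $(x_i,\mathbf 1[j\in\bar Y_i])$.

**Corollary 2.** *For $m\ge2$ and $q=2m$, there is a class on which MSLC attains expected error $1/10$ from $O_\gamma(\log^2m)$ examples under any $\gamma$-admissible noise, while every label-wise learner needs more than $m/2$ examples, even with clean labels.*

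The proof is in Appendix B.4.

### 4.2 Limitations

MSLC enumerates exponentially many objects. The setting contains learning parities with noise, so an efficient general algorithm is not expected. We do not claim an optimal dependence on $\gamma$, or on $\varepsilon$ when $\varepsilon$ is smaller than every inverse power of $m$. The price in Corollary 1 is a worst case, and particular classes may pay less.

## 5 Conclusion

Under size-preserving noise with a fixed label-wise margin, the statistical benefit of label dependence survives up to polylogarithmic factors. In the range of Corollary 1, the worst-case factor has order exactly $\log^2m+\log\log q$. It remains open which structured classes admit an efficient algorithm with this guarantee.

## References

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

Anonymous. CCMLN: Combinatorial correction for multi-label classification with noisy labels. Manuscript.

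Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

C. Bennett, G. Brassard, C. Crépeau, and U. Maurer. Generalized privacy amplification. *IEEE Transactions on Information Theory*, 1995.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A*, 1986.

A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.

D. Haussler and P. Long. A generalization of Sauer's lemma. *Journal of Combinatorial Theory A*, 1995.

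J. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 1956.

S. Li, X. Xia, H. Zhang, S. Ge, and T. Liu. Multi-label noise transition matrix estimation with label correlations: Theory and algorithm. arXiv:2309.12706, 2023.

X. Li, A. Han, J. Jiang, and J. Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

B. Natarajan. On learning sets and functions. *Machine Learning*, 1989.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

K. Wang, Q. Ning, and D. Roth. Learnability with indirect supervision signals. arXiv:2006.08791, 2020.

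C. Wu, A. Grama, and W. Szpankowski. Robust online classification: From estimation to denoising. arXiv:2309.01698, 2023.

M.-K. Xie and S.-J. Huang. CCMN: A general framework for learning with class-conditional multi-label noise. *IEEE TPAMI*, 2022.

S. Zheng, P. Wu, A. Goswami, M. Goswami, D. Metaxas, and C. Chen. Error-bounded correction of noisy labels. In *ICML*, 2020.

# Appendix

## A Supplementary Theoretical Results

**Reduction to equal sizes.** Pad every clean or noisy set $y$ with the new labels $q+1,\dots,q+m-|y|$. Under admissible noise, the new labels are always reported correctly. Each old true label appears with probability at least $\gamma$, and each old false label with probability at most $1-\gamma$. Hence padding preserves admissibility. It also preserves the Natarajan dimension and at most doubles $q$.

In the lemmas and the proof of Theorem 1, we therefore assume that all sets have exactly $m<q$ labels.

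**Lemma 1.** *Given $L$ independent copies of a set that is $\gamma$-admissible for $y$, the $m$ most frequent labels form $y$ with probability at least $1/2$.*

**Lemma 2.** *Let $p$ be a distribution on label sets and let $\sigma>0$. Then (2) is a score for $p$, and there is a score $S^{\rm fine}_{p,\sigma}\ge1/2$, such that whenever $p(y)>0$ and $\bar Y$ is $\gamma$-admissible for $y$,*
$$\mathbb E\log S^{\rm coarse}_p(y,\bar Y)\ge\gamma\log\frac1{p(y)}-m\log4,\tag{3}$$
$$\mathbb E\log S^{\rm fine}_{p,\sigma}(y,\bar Y)\ge\frac{\sigma}{8L}\mathbf 1[p(y)<e^{-\sigma}]-\frac{e^{-\sigma/2}}L.\tag{4}$$

In the next two lemmas, $x_1,\dots,x_n$ are fixed and $\mathcal H$ has Natarajan dimension at most $d\le n$.

**Lemma 3.** *Let $I\subseteq[n]$ and $s\ge0$, and let each list $\Lambda_i$ have at most $e^s$ members. Then $\mathcal H$ realizes at most $e^{d(2s+\lambda)}$ labelings in $\prod_{i\in I}\Lambda_i$.*

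**Lemma 4.** *Let $\sigma\ge1$, and let each of $\Lambda_1,\dots,\Lambda_n$ have at most $e^\sigma$ members. There is a set $\mathcal C$ of labelings with $\log|\mathcal C|=O(d(\sigma+\lambda^2))$ and the following property. For every $h\in\mathcal H$, some $f\in\mathcal C$ has $f_i=h(x_i)$ at every $i$ with $h(x_i)\in\Lambda_i$.*

## B Proofs of Theoretical Results

Constants in $O(\cdot)$ are absolute unless a subscript is shown.

### B.1 Proofs of Lemmas 1–4

**Proof of Lemma 1.** Let $p_j=\mathbb P[j\in\bar Y]$, let $N_j$ be the count of label $j$, and put $\tau=\min_{j\in y}p_j-\gamma/2\ge\gamma/2$. For $j\in y$, Hoeffding's inequality gives $\mathbb P[N_j\le\tau L]\le e^{-\gamma^2L/2}$.

For $j\notin y$, we have $\tau L-1-p_jL\ge\gamma L/2-1\ge\gamma L/4$. Therefore
$$\mathbb P[N_j\ge\tau L]\le\frac{\mathbb E\big[N_j\mathbf 1[N_j\ge\tau L]\big]}{\tau L}=\frac{p_j}\tau\,\mathbb P[\operatorname{Bin}(L-1,p_j)\ge\tau L-1]\le\frac{2p_j}\gamma e^{-\gamma^2L/8}.$$
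Since $\sum_jp_j=m$, the total failure probability is at most $(3m/\gamma)e^{-\gamma^2L/8}\le1/2$. ∎

**Proof of Lemma 2.** *The coarse score.* By the chain rule,
$$\sum_yp(y)S^{\rm coarse}_p(y,z)=4^{-m}\sum_{y:\,p(y)>0}\ \prod_{t:\,y_t\notin z}p(y_t\mid y_{<t}).$$
Group the sets $y$ according to $A=\{t:y_t\in z\}$ and $y\cap z$. There are at most $4^m$ groups. Within a group, the coordinates in $A$ are fixed. Summing over the other coordinates, from last to first, gives at most 1. This proves (1).

Each true label appears with probability at least $\gamma$, and each term $\log(1/p(y_t\mid y_{<t}))$ is nonnegative. Taking expectations proves (3).

*The fine score.* Let $E=\{y:0<p(y)<e^{-\sigma}\}$. For a probability kernel $Q(y\mid z)$ supported on $\operatorname{supp}p$, put
$$S_Q(y,z)=\frac12\left(1+\frac{Q(y\mid z)}{p(y)}\right).$$
This is a score, and it is at least $1/2$. Let $\mathcal M$ be the set of laws $\mu$ of $(Y,\bar Y)$ under which $Y\in\operatorname{supp}p$ and $\bar Y$ is conditionally admissible for $Y$. It is a nonempty polytope, since the constraints are
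$$\sum_z\mu(y,z)\big(\mathbf 1[j\in z]-\mathbf 1[j'\in z]-\gamma\big)\ge0\qquad(j\in y,\ j'\notin y).$$
Define
$$\Phi(Q,\mu)=\mathbb E_\mu\Big[\log S_Q(Y,\bar Y)-\frac\sigma{8L}\mathbf 1[Y\in E]\Big].$$
This function is continuous, concave in $Q$, and linear in $\mu$, on compact convex domains. Hence $\max_Q\min_\mu\Phi=\min_\mu\max_Q\Phi$ (Sion, 1958).

Fix $\mu$. Let $\pi$ be the law of $Y$, and take $Q$ to be the posterior of $Y$ given $\bar Y$. Since $(1+v)/2\ge\sqrt v$,
$$2\,\mathbb E_\mu\log S_Q\ge\operatorname{KL}(\pi\|p)+I(Y;\bar Y).$$
Let $Z$ consist of $L$ copies of $\bar Y$ that are conditionally independent given $Y$. Then $I(Y;Z)\le L\,I(Y;\bar Y)$, so
$$2L\,\mathbb E_\mu\log S_Q\ge\operatorname{KL}(\pi\|p)+I(Y;Z)=\operatorname{KL}(P_{Y,Z}\,\|\,p\otimes P_Z).$$

Let $A$ be the event that $Y\in E$ and the decoder of Lemma 1, with fixed tie-breaking, maps $Z$ to $Y$. Its probability is at least $\pi(E)/2$ under $P_{Y,Z}$ and at most $e^{-\sigma}$ under $p\otimes P_Z$. Apply the variational inequality $\operatorname{KL}(P\|P')\ge\mathbb E_Pg-\log\mathbb E_{P'}e^g$ with $g=(\sigma/2)\mathbf 1_A$. It gives
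$$2L\,\mathbb E_\mu\log S_Q\ge\frac{\sigma\pi(E)}4-e^{-\sigma/2}.$$
Thus the minimax value is at least $-e^{-\sigma/2}/(2L)$. Define $S^{\rm fine}_{p,\sigma}=S_Q$ for a maximin $Q$. Taking $\mu$ with $Y=y$ almost surely gives (4). ∎

**Proof of Lemma 3.** A *cube* of $G\subseteq\mathcal H$ is an index set $J$, together with a two-element subset of $\Lambda_j$ for each $j\in J$, such that $G$ realizes all $2^{|J|}$ combinations. Let $c_i(G)$ count the cubes with $J\subseteq\{i,\dots,n\}$. The empty cube counts exactly when $G\ne\emptyset$. With $G_{i,y}=\{h\in G:h(x_i)=y\}$, we have
$$c_1(\mathcal H)\le e^{d(2s+\lambda)},\qquad c_{i+1}(G)\le c_i(G),\qquad\sum_{y\in\Lambda_i}c_{i+1}(G_{i,y})\le c_i(G).\tag{5}$$
The first inequality follows from $|J|\le d$ and $\sum_{j\le d}\binom nj\le(en/d)^d$. The second is immediate. For the third, consider a cube on indices above $i$ that belongs to exactly $r\ge1$ of the classes $G_{i,y}$. It yields $1+\binom r2\ge r$ cubes of $G$: itself, and one extension for each pair of these values $y$. Different cubes yield disjoint collections.

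By downward induction on $i$, the class $G$ realizes at most $c_i(G)$ labelings of $I\cap\{i,\dots,n\}$ within the lists. The induction uses the third inequality when $i\in I$ and the second otherwise. ∎

**Proof of Lemma 4.** We give a short encoding of the required part of $h$. Suppose that the current lists have size at most $e^s$, and define $c_i$ using these lists. Start with $G=\mathcal H$. For $i=1,\dots,n$, put
$$\Lambda_i'=\{y\in\Lambda_i:c_{i+1}(G_{i,y})\ge e^{-s/2}c_i(G)\}.$$
If $h(x_i)\in\Lambda_i\setminus\Lambda_i'$, record $(i,h(x_i))$, reset $\Lambda_i'$ to $\{h(x_i)\}$, and replace $G$ by $G_{i,h(x_i)}$.

By (5), the new lists have size at most $e^{s/2}$. They contain $h(x_i)$ whenever the old lists did, and they are determined by the old lists and the records.

The quantity $c_i(G)$ never increases, and it stays at least 1 because $h\in G$. Each record divides it by more than $e^{s/2}$. Hence there are at most $k_s=d(4+2\lambda/s)$ records. Since $k_s\ge d$, the number of possible record sets is at most
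$$\sum_{j\le k_s}\binom nje^{sj}\le\Big(\frac{e^sn}d\Big)^{k_s}\Big(1+\frac dn\Big)^n\le e^{k_s(s+\lambda)}.$$

Repeat this for $s=\sigma,\sigma/2,\dots$ while $s\ge\log2$. Each final list has at most one member. Filling the empty lists with a fixed label set gives a labeling. Let $\mathcal C$ contain all labelings obtained in this way. Then
$$\log|\mathcal C|\le d\sum_s\Big(4s+6\lambda+\frac{2\lambda^2}s\Big)=O\big(d(\sigma+\lambda\log(2\sigma)+\lambda^2)\big)=O(d(\sigma+\lambda^2)).\qquad∎$$

### B.2 Proof of Theorem 1

Fix the instances and write $y_i^*=h^*(x_i)$. Call the at most $b$ inadmissible indices *bad*. Put
$$K=b+dL\log(em)+d\gamma^{-1}\log\log q.$$
By (1), every normalizing constant in a sweep is at most 1. An update at $i$ therefore increases $\log w(f)$ by at least $\log S(f_i,\bar Y_i)$.

**Stage 1.** Define a guess $u^*$ along its own run. Set $u_i^*=0$ for the bad indices. When sweep $a$ visits a remaining index $i$, set $u_i^*=a$ if $y_i^*\notin\Lambda_i^a$. Indices that are never discarded get $u_i^*=\infty$. This is well defined, because $\Lambda_i^a$ depends only on earlier decisions. By construction, $y^*|_{I_a}\in F_a$ for every $a$.

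In this run, the pair $(\chi_i,\bar Y_i)$ is inspected only after the decision to discard $i$, and at most once. The pairs are independent. So, given the history, the pair about to be inspected has its original law.

At a discard in sweep $a$, we have $0<p(y_i^*)<e^{-\sigma_a}$. By Lemma 2, the conditional expectation of $\log S(y_i^*,\bar Y_i)$ is at least
$$g_a=\begin{cases}\gamma\sigma_a/2,&\sigma_a\ge3m/\gamma,\\ \sigma_a/(16L),&\text{otherwise.}\end{cases}$$
The update is made with probability $1/4$. Each discard thus increases the log-weight of the clean labeling by at least $g_a/4$ in conditional expectation.

By Lemma 3, this log-weight starts at no less than $-d(2\sigma_{a-1}+\lambda)\ge-5d\sigma_a$. It ends at no more than 0. The expected number of discards in sweep $a$ is therefore at most $20d\sigma_a/g_a$. This equals $40d/\gamma$ for a coarse sweep and $320dL$ for a fine sweep.

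There are at most $\log_2\log q$ coarse sweeps. Since $\sigma_*\ge3/\gamma$, there are at most $1+\log_2m$ fine sweeps. With $D=\{i:u_i^*<\infty\}$, we obtain
$$\mathbb E|D|=O(K),\qquad(\ell+1)d=O(K).\tag{6}$$

Let $f^\circ$ equal $y^*$ outside $D$ and the fixed filling set on $D$. The prior probability of $u^*$ is
$$\frac{(d/n)^{|D|}}{(1+(\ell+1)d/n)^n}\ge e^{-\lambda|D|-(\ell+1)d}.$$
The run of $u^*$ returns $f^\circ$ with probability $1/|F_\ell|$. Since $\sigma_\ell<2\sigma_*$, Lemma 3 gives $\log|F_\ell|\le5d\sigma_*=80dL\lambda$. Hence
$$\mathbb E\log\frac1{\nu(f^\circ)}=O(\lambda K).\tag{7}$$

**Stage 2.** Condition on the set of indices of color 1 and on their annotations. This fixes $\nu$, $D$, and $f^\circ$. The other annotations remain independent with their original laws, and their colors are independent and uniform on $\{2,3,4\}$.

We follow $\log w(f^\circ)$ through the sweep. At an index in $D$, it decreases by at most $\log2$, since the fine score is at least $1/2$. At an index outside $D$, we have $f_i^\circ=y_i^*$ and the noise is admissible. By (4), the conditional expected increase is then at least
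$$\tfrac13\big(2\lambda\,\mathbf 1[y_i^*\notin\Lambda_i]-e^{-\sigma_*/2}\big).$$
Let $D'$ be the set of visited indices outside $D$ with $y_i^*\notin\Lambda_i$. The final log-weight is at most 0, and $ne^{-\sigma_*/2}\le d$. Therefore
$$\frac{2\lambda}3\,\mathbb E|D'|\le\mathbb E\log\frac1{\nu(f^\circ)}+(\log2)\,\mathbb E|D|+d.$$
By (6) and (7), the number $\kappa=|D\cup D'|$ satisfies $\mathbb E\kappa=O(K)$.

**Stage 3.** Condition also on the set of indices of color 2 and on their annotations. This fixes $\mathcal C$, $\kappa$, and $U=\{i:\chi_i\in\{3,4\}\}$. By Lemma 4, we can fix $f^\bullet\in\mathcal C$ that equals $y^*$ on $U\setminus(D\cup D')$. Also,
$$\log|\mathcal C|=O(d(L\lambda+\lambda^2)).$$

Let $\Delta(g)$ count the indices in $U$ at which $g$ and $f^\bullet$ differ. Then $T(f^\bullet,g)$ is a sum of $\Delta(g)$ independent terms in $[-1,1]$, each including the factor $\mathbf 1[\chi_i=3]$. A term outside $D\cup D'$ has mean at least $\gamma/2$. To see this, pair the labels of $y_i^*\setminus g_i$ with those of $g_i\setminus y_i^*$ and use admissibility. Thus
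$$\mathbb E\,T(f^\bullet,g)\ge\gamma\Delta(g)/2-\kappa.$$
Hoeffding's lemma now gives
$$\mathbb E\exp\Big[\frac\gamma2\Big(\frac{\gamma\Delta(g)}4-T(f^\bullet,g)-\kappa\Big)\Big]\le1.$$
Put $M=\max_{g\in\mathcal C}\{\gamma\Delta(g)/4-T(f^\bullet,g)\}$. Summing over $g$ and applying Jensen's inequality gives $\mathbb EM\le\kappa+2\gamma^{-1}\log|\mathcal C|$.

Since $T$ is antisymmetric, the definition of $\hat f$ implies
$$T(f^\bullet,\hat f)\le\max_gT(g,\hat f)\le\max_gT(g,f^\bullet)\le M.$$
Consequently, $\gamma\Delta(\hat f)/4\le2M$. The labeling $\hat f$ has at most $\kappa+\Delta(\hat f)$ errors on $U$. Removing the conditioning,
$$\mathbb E\,\#\{i:\chi_i=4,\ \hat f_i\ne y_i^*\}=O\Big(\frac K\gamma+\frac{d(L\lambda+\lambda^2)}{\gamma^2}\Big)=O\Big(\frac b\gamma+R\Big).\tag{8}$$
The last step uses $L=O(\gamma^{-2}\log(2/\gamma)\log(em))$. Summing (8) over the four color shifts proves part (1).

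**Prediction.** Take $n+1$ i.i.d. examples with independent uniform colors, and an independent uniform index $J$. Conditioned on $\chi_J=4$, this is the prediction experiment, because $\bar Y_J$ is never read. Hence
$$\mathbb E\operatorname{err}(\hat h)=\frac4{n+1}\,\mathbb E\,\#\{i:\chi_i=4,\ \hat f_i\ne y_i^*\}.$$
Apply (8) conditionally on the $n+1$ instances. The expected number of bad indices is $\eta(n+1)$, which proves part (2). ∎

### B.3 Proof of Theorem 2

Call a class a *chain* if it has at least two members and its instances can be ranked, with ties allowed, so that the label set at an instance determines the label sets at all instances of equal or lower rank. A chain has Natarajan dimension 1.

Take the product of $d$ copies of a chain on disjoint domains, and add a dummy instance that is always labeled $\emptyset$. This class has Natarajan dimension $d$. A clean learner can predict correctly unless the test instance is the unique highest-ranked example in its copy among all $n+1$ examples. At most $d$ examples have this property, so exchangeability proves part (1).

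For part (2), we construct one chain for each term and use the chain whose term is larger. The targets in the $d$ copies are drawn independently and uniformly. A lower bound on the average error implies the same bound for some target. Throughout, $m_0$ is sufficiently large in terms of $\gamma$.

**The $\log^2m$ term.** Identify $v\in\{0,1\}^m$ with the label set $\{2j-1+v_j:j\in[m]\}$. The noise flips each bit independently with probability $\theta=(1-\gamma)/2$. It is $\gamma$-admissible.

Put $V=\lfloor\sqrt m\rfloor$, $J=\lfloor\log_2V\rfloor$, and
$$\delta_a=2^{J+1-a},\qquad\Omega_a=[V]^{\delta_a}\quad(1\le a\le J+1),\qquad r=\Big\lfloor\frac{\log V}{4\log(1/\theta)}\Big\rfloor.$$
Encode $s\in\Omega_a$ by concatenating $\delta_a$ one-hot vectors of length $V$ and padding with zeros. This fits in $m$ bits because $\delta_a\le V$.

We will choose maps $\psi_a:\Omega_a\to\Omega_{a+1}$. A hypothesis is indexed by $s_1\in\Omega_1$, and we put $s_{a+1}=\psi_a(s_a)$. Instance $a\in[J]$ receives the encoding of $s_a$. This is a chain, and each of its clean label sets determines $s_{J+1}$.

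*Choosing the maps.* Let $s$ be uniform on $\Omega_a$, and let $Z$ consist of $r$ noisy copies of its encoding. Write $P(s,z)$ for their joint law and $P_a$ for the law of $Z$. Let $Q$ be the law of $r$ noisy copies of the zero vector. An encoding has $\delta_a$ ones, so
$$P(z\mid s)/Q(z)\le\theta^{-r\delta_a}\le V^{\delta_a/4}.$$
For a uniformly random map $\psi:\Omega_a\to\Omega_{a+1}$, define
$$A_{t,z}=\sum_sP(s,z)\big(\mathbf 1[\psi(s)=t]-|\Omega_{a+1}|^{-1}\big).$$
The summands are independent and centered, so $\mathbb EA_{t,z}^2\le|\Omega_{a+1}|^{-1}\sum_sP(s,z)^2$. Two applications of Cauchy–Schwarz give
$$\mathbb E\sum_{t,z}|A_{t,z}|\le\Big(|\Omega_{a+1}|\sum_{s,z}\frac{P(s,z)^2}{Q(z)}\Big)^{1/2}\le\Big(\frac{|\Omega_{a+1}|}{|\Omega_a|}V^{\delta_a/4}\Big)^{1/2}=V^{-\delta_a/8}.$$
For $a\le J$ we have $\delta_a\ge2$. We can therefore fix $\psi_a$ so that $(Z,\psi_a(s))$ is within total variation distance $V^{-1/4}$ of $P_a\otimes\operatorname{Unif}(\Omega_{a+1})$.

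*Hiding the last value.* Let $Z_a$ consist of $r$ annotations of instance $a$. The pair $(Z_a,s_{a+1})$ is generated from $s_a$ and fresh noise alone. By induction, $(Z_1,\dots,Z_J,s_{J+1})$ is within distance $JV^{-1/4}$ of
$$P_1\otimes\dots\otimes P_J\otimes\operatorname{Unif}([V]).$$
Any guess of $s_{J+1}$ from these annotations is thus correct with probability at most $1/V+JV^{-1/4}\le1/2$. The same bound holds for guessing the clean set at any given instance of the chain.

*Sampling.* Give each of the $dJ$ instances mass $\beta=\min\{1/(dJ),\,r/(e^2n)\}$, and give the remaining mass to the dummy. A given instance occurs at least $r$ times with probability at most $\binom nr\beta^r\le e^{-r}$. With probability at least $1-Je^{-r}\ge1/2$, all instances in a given copy occur fewer than $r$ times.

The sampled instances and the annotations from other copies are independent of this copy's target. So the learner errs at each non-dummy instance with probability at least $1/4$. Its expected error is at least
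$$dJ\beta/4=\Omega_\gamma\big(\min\{1,\ d\log^2m/n\}\big).$$

**The $\log\log q$ term.** Put $t=\lceil1/(1-\gamma)\rceil$, so that $2\le t\le m$. Put $N=\lfloor\log_2(q/t)\rfloor$ and $r=\lfloor\log_tN\rfloor$. Use the labels $(j,v)\in[t]\times\{0,1\}^N$, of which there are at most $q$.

Hypotheses are strings $s\in\{0,1\}^N$, and instances are maps $x:[N]\to[t]$. The clean set is $\{(j,s^{x,j}):j\in[t]\}$, where $s^{x,j}$ equals $s$ on $x^{-1}(j)$ and is zero elsewhere. Every clean set determines $s$, so this is a chain.

The noise chooses a position $j\in[t]$ uniformly and replaces $s^{x,j}$ by a uniform string. Its margin is at least $1-1/t\ge\gamma$.

Give each copy mass $\beta=\min\{1/d,\,r/(2n)\}$, spread uniformly over its instances, and give the remaining mass to the dummy. By Markov's inequality, a copy receives at most $r$ examples with probability at least $1/2$.

Condition on such a count and on the corrupted positions $j_i$. Call a coordinate $k\in[N]$ *hidden* if $x_i(k)=j_i$ for every example in the copy. Coordinates are hidden independently, each with probability at least $t^{-r}\ge1/N$. Some coordinate is therefore hidden with probability at least $1-1/e$.

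A hidden bit of $s$ remains uniform given the data, so any prediction in this copy is then wrong with probability at least $1/2$. The expected error is at least
$$(1-1/e)\,d\beta/4=\Omega_\gamma\big(\min\{1,\ d\log\log q/n\}\big).\qquad∎$$

### B.4 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Put $\Gamma=\log^2(em/\varepsilon)+\log\log q$ and $n=\lceil Ad\Gamma/\varepsilon\rceil$, where $A\ge2$. Then
$$\log^2(emn/d)\le3\log^2(em/\varepsilon)+3\log^2(2A)+3\log^2\Gamma=O(\Gamma\log^2A).$$
Theorem 1 gives expected error $O_\gamma(\varepsilon\log^2A/A)$. This is at most $\varepsilon$ once $A$ is large in terms of $\gamma$, which proves the first claim.

A class of dimension $d\ge2$ has $n_{\rm clean}\ge(d-1)/(8\varepsilon)$ for $\varepsilon<1/4$, by the following standard argument. Give mass $\min\{1/(d-1),1/(2n)\}$ to each of $d-1$ shattered instances and the rest to the last one. Label them by a uniform choice among the $2^d$ combinations. Each of the first $d-1$ instances is unseen with probability at least $1/2$, and is then mispredicted with probability at least $1/2$.

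For $\varepsilon\ge1/m$, these two bounds give the upper bound on the ratio. The class of Theorem 2 has $n_{\rm clean}\le d/\varepsilon$ and $n_\gamma\ge cd(\log^2m+\log\log q)/\varepsilon$, which gives the lower bound. ∎

**Proof of Corollary 2.** Identify bit vectors with label sets as in Appendix B.3. For $s\in\{0,1\}^{\mathbb Z_m}$ and $x\in\mathbb Z_m$, let $h_s(x)=(s_{j+x})_{j\in[m]}$. Given the instance, one clean set determines $s$. Thus $d=1$, and the proof of Corollary 1 gives the upper bound.

Now take $s$ and $x$ to be uniform. A label-wise classifier for label 2 sees only the instances and the bits $s_{1+x_i}$. If $n\le m/2$, the test instance is unseen with probability at least $1/2$. In that case, $s_{1+x}$ is independent of the classifier's input. The expected error is at least $1/4$. ∎

## C Related Literature

### C.1 Multi-Label Classification with Noisy Labels

The size-preserving setting and the idea of a cycle between dependence learning and correction come from CCMLN, whose analysis extends that of Zheng et al. (2020). Xie & Huang (2022) construct unbiased losses for class-conditional flips, and S. Li et al. (2023) estimate the flip rates from label correlations. Our results neither use nor estimate a transition matrix. Wang et al. (2020) and Wu et al. (2023) study learning through general observation channels under separation conditions.

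### C.2 Origins of the Techniques

Reducing a label space to lists is central to Brukhim et al. (2022). Our three stages resemble the pipeline of Cohen et al. (2025), which builds a finite class, then obtains lists by multiplicative weights, and then learns within the lists. Averaging over guessed mistake locations follows Ben-David et al. (2009).

The scores are bets in the sense of Kelly (1956), and (3) is a pointwise relative of Shearer's inequality (Chung et al., 1986). Lemma 3 is due to Natarajan (1989) and Haussler & Long (1995). Lemma 4 is a multi-scale version of the disambiguation argument of Alon et al. (2021). Stage 3 is a standard test-based selection rule (Baraud et al., 2017). The single hashing step in Appendix B.3 is privacy amplification (Bennett et al., 1995).

To our knowledge, the new ingredients are the two-regime bound of Lemma 2, the reuse of one noisy sample across all scales, and the chain of sparse encodings that forces the factor $\log^2m$.
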